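# Nested SAGA: The Near-Optimal Complexity of Every Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex sum of smooth convex functions whose gradients are accessed through independent copies of a random set $S$. Qian, Qu and Richtárik (2019) bounded the complexity of SAGA for an arbitrary sampling $S$, and accelerated bounds followed. The best complexity attainable with a given $S$ was known only for special samplings. We determine it for every proper sampling, up to a squared logarithm. To each sampling we attach a constant $\Lambda$, which measures how fast a sum can be estimated from repeated draws of $S$. A nested, accelerated variant of SAGA needs $O\big((1/p+\sqrt{\Lambda/\mu}\,\log^2(2/p))\log(1/\epsilon)\big)$ draws, where $p$ is the smallest inclusion probability and $\mu$ is the strong convexity parameter. For small $\epsilon$, every randomized method needs $\Omega\big((1/p+\sqrt{\Lambda/\mu})\log(1/\epsilon)\big)$ draws. We compute $\Lambda$ up to constants for a broad family of samplings. For cluster sampling of $n$ functions, our bound improves on the accelerated state of the art by a factor of $n^{1/6}/\log^2 n$.

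## 1 Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f:=\sum_{i=1}^n\lambda_if_i, \tag{1}$$

where $\lambda_i>0$ and $\psi$ is proper, closed and convex. Throughout, each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex and $L$-smooth. We put $\ell_i:=\lambda_iL_i>0$ and $\bar L:=\sum_i\ell_i$. Without loss of generality, $\max_i\ell_i\le L\le\bar L$, and $L=\bar L$ is always a valid choice. The minimizer is $x^*$, and $P^*:=P(x^*)$.

A *sampling* is a random subset $S$ of $[n]=\{1,\dots,n\}$. We assume that it is *proper*, that is, $p_i:=\mathbb P(i\in S)>0$ for all $i$, and we set $p:=\min_ip_i$. A *draw* produces an independent copy of $S$ and gives access to the gradients of the functions in it. We measure complexity by the number of draws.

### 1.1 Variance-reduced methods

SAGA [8] and SVRG [12] converge linearly on (1) while using few gradients per step. Katyusha [2] and the method of Lan and Zhou [15] accelerate them, and are essentially optimal when the $\ell_i$ are equal [15, 21]. For unequal $\ell_i$ and one well-chosen index per step, the optimal complexity is $n+\sum_i\sqrt{\ell_i/\mu}$ up to logarithms [11, 20]. In these results the sampling is designed together with the method.

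### 1.2 Arbitrary sampling: what is known and what is missing

The main theorem of Qian, Qu and Richtárik [17, Theorem 3.1] treats $\psi\equiv0$ and any proper $S$. It shows that their method, SAGA-AS, needs

$$\max_i\Big\{\frac1{p_i}+\frac{4\beta_i\ell_i}{\mu}\Big\}\log\frac1\epsilon \tag{2}$$

draws. Here $\beta_i=\mathbb E\big[|S|(\theta^i_S)^21_{i\in S}\big]$, and $\theta_S$ is a vector of weights that makes the gradient estimator unbiased. The later analyses in [9, 10] refine the constants and remain linear in $1/\mu$.

The best general bound we know is that of L-Katyusha with arbitrary sampling [18]. This method computes a full gradient with probability $\rho$ in each iteration, and needs

$$O\Big(\Big(\frac1\rho+\sqrt{\frac L\mu}+\sqrt{\frac{\mathcal L_2}{\rho\mu}}\Big)\log\frac1\epsilon\Big) \tag{3}$$

iterations. The constant $\mathcal L_2$ is such that the estimator of $\nabla f(x)-\nabla f(y)$ has variance at most $2\mathcal L_2D_f(x,y)$, where $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

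Both (2) and (3) describe a sampling through the variance of a single draw. We show that this can overestimate its complexity by a power of $n$, and we identify the quantity that should replace it.

### 1.3 Contributions

| Method | Arbitrary sampling | Cluster sampling (Section 3.4) |
|---|---|---|
| SAGA-AS [17] | $\max_i\{1/p_i+\beta_i\ell_i/\mu\}$ | $n^{2/3}+L/\mu$ |
| L-Katyusha [18] | $1/p+\sqrt{L/\mu}+\sqrt{\mathcal L_2/(p\mu)}$ | $n^{2/3}+n^{1/3}\sqrt{L/\mu}$ |
| **Nested SAGA** (Theorem 3.1) | $1/p+\sqrt{\Lambda/\mu}\,\log^2(2/p)$ | $n^{2/3}+n^{1/6}\sqrt{L/\mu}\,\log^2n$ |
| **Lower bound** (Theorem 4.1) | $1/p+\sqrt{\Lambda/\mu}$ | $n^{2/3}+n^{1/6}\sqrt{L/\mu}$ |

*Table 1. Number of draws, without constants and the factor $\log(1/\epsilon)$. A full gradient in L-Katyusha is charged only $1/p$ draws.*

**Upper bound.** We introduce Nested SAGA, a single-loop method that combines a Jacobian table with reference points on several time scales. It uses at most two gradients per sampled index and allows a regularizer.

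**Lower bound.** For every proper sampling and all smoothness constants with $L\ge2\mu$, we prove a lower bound for all randomized methods. It matches the upper bound except for the factor $\log^2(2/p)$. In particular, under the assumptions of (2), no further polynomial improvement is possible for any sampling.

**Explicit rates.** We give a formula for $\Lambda$, up to constants, and explicit weights for a family that includes serial, independent, $\tau$-nice, partition and cluster samplings.

**Scope.** We do not close the logarithmic gap. The method needs $\mu$ and the law of $S$. For a general $S$ its weights solve a convex program that depends only on $(S,\ell,L)$ but may be exponentially large, and we do not count this computation. The bounds are worst-case over problems with the given constants, so they do not exploit data sparsity.

### 1.4 Brief review of the ideas we use

The table and the bias-correcting random vectors come from [8, 17]. Momentum towards a reference point is due to [2], and its loopless form to [14]. Nested reference points were introduced for nonconvex problems in [22]. Anchoring a proximal step at a reference point appears in variance reduction for games and variational inequalities [1, 4]. We remove bias by the randomized telescoping of [19].

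Our quantity $\sigma_t$ is a variant of the worst-case expected error of Chen, Valiant and Valiant [5], who also use a semidefinite minimax formulation and Nesterov's $\pi/2$ theorem. The lower bound extends the classical quadratic chain [16] to tensor powers. It handles randomized methods by a random rotation, as in [6, 21]. Two-stage samplings were studied for nonconvex problems in [3].

## 2 The Algorithm

We absorb the weights $\lambda_i$ into the Jacobian:
$$\mathbf G(x):=[\lambda_1\nabla f_1(x),\dots,\lambda_n\nabla f_n(x)].$$
Thus $\nabla f(x)=\mathbf G(x)e$, where $e$ is the all-ones vector. For $T\subseteq[n]$, let $e_T$ be its indicator vector, and put
$$\mathbf I_T:=\mathrm{Diag}(e_T),\qquad \ell_T:=\min\Big\{L,\sum_{i\in T}\ell_i\Big\},\qquad p(T):=\mathbb P(S\cap T\ne\emptyset).$$
We write $U_t:=S_1\cup\dots\cup S_t$ for the union of $t$ draws, with $U_0=\emptyset$.

### 2.1 The size of a Jacobian

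**Definition 2.1.** Let $\mathbf X$ be a matrix with $n$ columns. A vector $w\in\mathbb R^n_+$ is *admissible* for $\mathbf X$ if
$$\|\mathbf X_{:i}\|^2\le\ell_iw_i\ \text{ for all } i,\qquad \mathbf X^\top\mathbf X\preceq L\,\mathrm{Diag}(w).$$
We let $N(\mathbf X)$ be the minimum of $\sum_iw_i$ over admissible $w$.

If $L=\bar L$, the first condition implies the second by Cauchy–Schwarz. Then simply $N(\mathbf X)=\sum_i\|\mathbf X_{:i}\|^2/\ell_i$.

**Lemma 2.2.**

1. $N(\mathbf X_1+\dots+\mathbf X_s)\le s\sum_jN(\mathbf X_j)$.
2. $\mathbb E\,N(\mathbf X(\mathbf I-\mathbf I_{U_t}))\le(1-p)^tN(\mathbf X)$.
3. $N(\mathbf G(y)-\mathbf G(x))\le9D_f(y,x)$ for all $x,y$.

### 2.2 Bias-correcting random vectors from several draws

**Definition 2.3.** A *bias-correcting random vector* (BCRV) is a procedure that picks an integer $\nu$ using its own coins, makes $\nu$ draws, and returns $\theta\in\mathbb R^n$ supported on $U_\nu$, with $\mathbb E\theta=e$. It has *cost* $c$ and *variance* $V$ if $\mathbb E\nu\le c$ and
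$$\mathbb E\|\mathbf X(\theta-e)\|^2\le V\,N(\mathbf X)\quad\text{for all }\mathbf X.$$

The BCRVs of [17] are those with $\nu=1$.

### 2.3 The sampling constant

**Definition 2.4.** For $t\ge0$, let
$$\sigma_t^2:=\min_\theta\ \max_{N(\mathbf X)\le1}\ \mathbb E\|\mathbf X(\theta_{U_t}-e)\|^2, \tag{4}$$
where $\theta$ ranges over the maps that assign to each set $U$ a vector $\theta_U$ supported on $U$. No unbiasedness is required. The *sampling constant* is
$$\Lambda:=\max_{t\ge0}\,(t+1)^2\sigma_t^2.$$

So $\sqrt\Lambda$ is the smallest constant for which $t$ draws estimate a sum with error $\sqrt\Lambda/(t+1)$, for every $t$. To state a dual description, let
$$\varphi_t(\mathbf X):=\mathbb E\,\mathrm{dist}^2\big(\mathbf Xe,\ \mathrm{span}\{\mathbf X_{:i}:i\in U_t\}\big).$$

**Lemma 2.5.** The extrema in Definition 2.4 are attained, and the following hold.

1. $\sigma_t^2=\max\{\varphi_t(\mathbf X):\mathbf X\in\mathbb R^{n\times n},\ N(\mathbf X)\le1\}$.
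2. $\Lambda\ge\sigma_0^2=L$, and $\Lambda\ge\ell_T/(8p(T)^2)$ for every nonempty $T$.
3. If $\Lambda=(t+1)^2\sigma_t^2$, then $\sigma_{\lfloor t/2\rfloor}\le2\sigma_t$ and $t+1\le4/p$.

### 2.4 Nested SAGA

The method keeps pairs $(y_j,z_j)$ for levels $j=0,\dots,m$, and renews level $j$ with probability $\rho_j$. It estimates each term of
$$\nabla f(x)=[\nabla f(x)-\nabla f(y_1)]+\sum_{j=1}^{m-1}[\nabla f(y_j)-\nabla f(y_{j+1})]+\nabla f(y_m)$$
by a vector $\delta_j$. Slow levels are renewed rarely, so they can afford many draws. The last term is estimated by SAGA. We write $\mathrm{prox}^\psi_\alpha(v):=\arg\min_u\{\psi(u)+\frac1{2\alpha}\|u-v\|^2\}$ and $h:=\lceil2/p\rceil$.

---

**Algorithm 1: Nested SAGA**

**Parameters:** $m\ge1$; probabilities $1=\rho_0\ge\dots\ge\rho_m>0$; weights $a_0\ge\dots\ge a_m>0$ and $A:=1+\sum_ja_j$; BCRVs $\Theta_0,\dots,\Theta_m$. Every call of a BCRV uses fresh coins and draws.

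**Subroutine** Refresh$(y)$: Obtain $\theta$ from $\Theta_m$ and set $\delta_m=\mathbf Je+(\mathbf G(y)-\mathbf J)\theta$. Make $h$ further draws, with union $U$, and set $\mathbf J\leftarrow\mathbf J+(\mathbf G(y)-\mathbf J)\mathbf I_U$.

**Initialization:** Choose $x^0\in\mathrm{dom}\,\psi$ and $\mathbf J=\mathbf J^0$. Set all $y_j=z_j=x^0$ and $\delta_j=0$. Call Refresh$(x^0)$.

**For** $k=0,1,2,\dots$

1. $x=\big(z_0+\sum_ja_jy_j\big)/A$.
2. Obtain $\theta$ from $\Theta_0$. Set $\delta_0=(\mathbf G(x)-\mathbf G(y_1))\theta$ and $g=\sum_j\delta_j$.
3. $z^+=\mathrm{prox}^\psi_{1/(\mu A)}\big((x+\sum_ja_jz_j-g/\mu)/A\big)$ and $y^+=x+(z^+-z_0)/A$.
4. Independently pick $R\in\{0,\dots,m\}$ with $\mathbb P(R\ge j)=\rho_j$. Set $(y_j,z_j)\leftarrow(y^+,z^+)$ for $j\le R$, and $\delta_j\leftarrow0$ for $1\le j<R$.
5. If $1\le R<m$, obtain $\theta$ from $\Theta_R$ and set $\delta_R\leftarrow(\mathbf G(y^+)-\mathbf G(y_{R+1}))\theta$. If $R=m$, call Refresh$(y^+)$.

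---

The estimator $g$ is not conditionally unbiased, because the error in $\delta_j$ persists for about $1/\rho_j$ iterations. This is why step 3 contains the points $z_j$. The error of level $j$ is uncorrelated with $z_j$, and the proximal step keeps $z^+$ close to $z_j$.

## 3 Analysis of the Method

### 3.1 Main result

Let $\Delta_0:=P(x^0)-P^*+N(\mathbf G(x^0)-\mathbf J^0)$. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 3.1.** Let $S$ be any proper sampling and let $\epsilon\in(0,1/2]$. With parameters that depend only on $(S,\ell,L,\mu)$, Algorithm 1 yields a point $\hat y$ with $\mathbb E[P(\hat y)-P^*]\le\epsilon\Delta_0$ using an expected number of
$$O\Big(\Big(\frac1p+\sqrt{\frac\Lambda\mu}\,\log^2\frac2p\Big)\log\frac1\epsilon\Big)$$
draws. If its coins are tossed in advance and suitably conditioned, the bound on the number of draws holds surely.

We derive this from a result for general parameters. Define
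$$\mathcal E(y,z):=P(y)-P^*+\frac\mu2\|z-x^*\|^2,$$
and let $\Phi$ be the value of $N(\mathbf G(y)-\mathbf J)$ on entry to the latest call of Refresh. A superscript $k$ refers to the start of iteration $k$.

**Theorem 3.2.** Let $\Theta_j$ have cost $c_j$ and variance $V_j$. With $a_{m+1}:=a_m$, assume
$$\mu a_0^2\ge4L,\qquad \mu a_ja_{j+1}\ge128V_j\quad(0\le j\le m). \tag{5}$$
Define the rate $r$ and the Lyapunov function $\Psi^k$ by
$$\frac1r:=\frac4{\rho_m}+\sum_{j=0}^m\frac{a_j}{\rho_j},\qquad \Psi^k:=\sum_{j=0}^m\frac{a_j}{\rho_j-r}\,\mathcal E(y_j^k,z_j^k)+\frac{a_m}{32\rho_m}\Phi^k.$$
Then $\mathbb E\Psi^k\le(1-r)^k\Psi^0$. The average $\hat y^k$ of the points $y_j^k$ with weights proportional to $a_j/(\rho_j-r)$ satisfies
$$\mathbb E[P(\hat y^k)-P^*]\le2(1-r)^k\Delta_0.$$
An iteration makes at most $\bar c:=\sum_j\rho_jc_j+\rho_mh$ draws in expectation, and the initialization at most $\bar c/r$.

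### 3.2 Near-optimal bias-correcting random vectors

The optimal weights in (4) may be biased. The next lemma removes the bias at a constant price.

**Lemma 3.3.** For each integer $t\ge1$ there is a BCRV with cost $4t$ and variance $22\Lambda/t^2$.

In Theorem 3.1, $\Theta_j$ is this BCRV with $t=2^j$. With $K:=\sqrt{\Lambda/\mu}$, the other parameters are
$$\rho_j=2^{-j},\qquad a_j=76K\,2^{-j},\qquad m=\min\big\{j\ge1:\ 2^j\ge\min\{1/p,\ jK\}\big\}. \tag{6}$$

### 3.3 Two-stage samplings

Let $\mathcal G$ be a partition of $[n]$ into clusters. A *two-stage sampling* picks one cluster $C\in\mathcal G$, with probability $\omega_C$, and returns a random subset $S_C\subseteq C$. With $r_i:=\mathbb P(i\in S_C)$ for $i\in C$, we require
$$\mathbb P(i,j\in S_C)\le r_ir_j\quad\text{for distinct } i,j\in C.$$
A single cluster covers serial, independent and $\tau$-nice samplings, the last being uniform over the sets of size $\tau$. The choice $S_C=C$ gives partition samplings.

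**Theorem 3.4.** For a proper two-stage sampling, let
$$\mathcal M:=\max\Big\{\max_{C\in\mathcal G}\frac{\ell_C}{\omega_C^2},\ \max_i\frac{\ell_i}{p_i^2}\Big\}.$$
Then $\mathcal M/8\le\Lambda\le136\mathcal M$. Moreover, let $\nu_C$ be the number of times $C$ is picked in $t\ge1$ draws. The weights
$$\theta^i=\frac1{\big(1-(1-\omega_C)^t\big)\big(1-(1-r_i)^{\nu_C}\big)}\quad(i\in C\cap U_t),\qquad\theta^i=0\quad(i\notin U_t) \tag{7}$$
form a BCRV with cost $t$ and variance $34\mathcal M/t^2$.

For these samplings the method is fully explicit. The proof of Theorem 3.1 applies unchanged with the weights (7) and with $2\mathcal M$ in place of $\Lambda$.

### 3.4 Nested SAGA vs SAGA-AS and L-Katyusha

The choice $m=1$ gives a bound of the type (3), without additional logarithms.

**Corollary 3.5.** Given a single-draw BCRV with variance $V$, Algorithm 1 with $m=1$ reaches the accuracy of Theorem 3.1 in
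$$O\big((1/p+\sqrt{L/\mu}+\sqrt{V/(p\mu)})\log(1/\epsilon)\big)$$
draws. If $\mathcal B:=\max_i\beta_i\ell_i$, one may take $V=\mathcal B$. Also $L\le\mathcal B$ and $\Lambda\le8\mathcal B/p$.

Since $2\sqrt{\mathcal B/(p\mu)}\le1/p+\mathcal B/\mu$, this bound is never worse than (2), up to a constant. More levels can give a polynomial gain.

**Cluster sampling.** Let $n=\tau^3$ with $\tau\ge2$, $\lambda_i=1/n$ and $L_i=L$. Split $[n]$ into $\tau$ clusters of size $\tau^2$. Pick a cluster uniformly, and then a $\tau$-nice subset of it. This models reading a minibatch from one random shard of the data.

Here $p=\tau^{-2}$ and $\mathcal M=\tau L$, so Nested SAGA needs
$$O\big((n^{2/3}+n^{1/6}\sqrt{L/\mu}\,\log^2n)\log(1/\epsilon)\big)$$
draws. The smallest possible $\beta_i$ is $\tau/p=n$, so (2) is at least $(n^{2/3}+4L/\mu)\log(1/\epsilon)$.

For L-Katyusha, let $\mu\le L/\tau$. Take $f_i=\frac L2\|x\|^2$ on one cluster and $f_i=0$ elsewhere. An unbiased single-draw estimator of $\nabla f(x)-\nabla f(y)$ vanishes with probability at least $1-1/\tau$. This forces $\mathcal L_2\ge(1-1/\tau)L$ for every choice of weights. An iteration costs at least $1+\rho/p\ge2\sqrt{\rho/p}$ draws. Hence, for every $\rho$, the worst-case guarantee (3) is no better than order $(n^{2/3}+n^{1/3}\sqrt{L/\mu})\log(1/\epsilon)$.

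At $L/\mu=n$, the bounds for SAGA-AS, L-Katyusha and Nested SAGA are $n$, $n^{5/6}$ and $n^{2/3}\log^2n$, respectively.

## 4 Lower Bound for Every Sampling

We now take $\psi\equiv0$ and $x^0=0$. A *method with $k$ draws* knows $\lambda,\ell,L,\mu$, the law of $S$ and the Jacobian $\mathbf G(0)$. At draw $s$ it sees $S_s$, chooses a batch of points, and receives $\nabla f_i$ at these points for all $i\in S_s$. After draw $k$ it outputs $\hat x$.

Its choices are arbitrary measurable functions of its coins and its observations. We require only that the total number of points be at most some $q$ that does not depend on $d$. Algorithm 1 with a fixed budget of draws is such a method.

**Theorem 4.1.** Let $S$ be any proper sampling, and let $\max\{2\mu,\max_i\ell_i\}\le L\le\bar L$. For every method with $k$ draws there is a quadratic instance of (1) with these constants, in some dimension $d$, on which
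$$\mathbb E\|\hat x-x^*\|^2\ge c_*\exp\Big(-\frac{10^4\,k}{1/p+\sqrt{\Lambda/\mu}}\Big)\|x^0-x^*\|^2,\qquad c_*:=\Big(\frac{\min_i\ell_i}{26L}\Big)^2.$$
If $\sqrt{\Lambda/\mu}>728/p$, then $c_*$ may be replaced by $1/70$.

Let $k^*(\epsilon)$ be the least number of draws with which some method guarantees $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$ on all such problems, quadratic or not. Apply Theorem 3.1 with $\mathbf J^0=\mathbf G(0)$ and accuracy $\epsilon^2$. Together with Theorem 4.1, this gives, for $\epsilon\le\min\{c_*^2,\mu/L\}$ and up to absolute constants,
$$\frac1p+\sqrt{\frac\Lambda\mu}\ \lesssim\ \frac{k^*(\epsilon)}{\log(1/\epsilon)}\ \lesssim\ \frac1p+\sqrt{\frac\Lambda\mu}\,\log^2\frac2p.$$

The hard instance starts from Lemma 2.5(1), which supplies vectors whose sum stays far from the span of the sampled ones for about $t$ draws. We build a chain whose $j$-th link lies in the $j$-th tensor power of their space. Each link has its own tensor factor, so the method must wait again at every link.

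---

# Supplementary Material

## A Proofs of Lemmas 2.2, 2.5 and 3.3

Note that $N(c\mathbf X)=c^2N(\mathbf X)$. If $w$ is admissible for $\mathbf X$, then Definition 2.1 and Cauchy–Schwarz give
$$\|\mathbf Xe_T\|^2\le\ell_T\sum_{i\in T}w_i. \tag{8}$$

### A.1 Proof of Lemma 2.2

(1) If $w^{(j)}$ is admissible for $\mathbf X_j$, then $s\sum_jw^{(j)}$ is admissible for $\sum_j\mathbf X_j$. This follows from $\|\sum_j\mathbf X_jv\|^2\le s\sum_j\|\mathbf X_jv\|^2$.

(2) If $w$ is admissible for $\mathbf X$, then $(\mathbf I-\mathbf I_U)w$ is admissible for $\mathbf X(\mathbf I-\mathbf I_U)$. Moreover, $\mathbb P(i\notin U_t)\le(1-p)^t$.

(3) We use two known facts.

- If $0\le D_\phi(y,x)\le\frac c2\|y-x\|^2$ for all $x,y$, then $\|\nabla\phi(y)-\nabla\phi(x)\|^2\le2cD_\phi(y,x)$ [16, Theorem 2.1.5].
- For every $\mathbf Q\succeq0$ there is a vector $v$ with $\mathbf Q\preceq\mathrm{Diag}(v)$ and $\sum_iv_i\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top\mathbf Qs$. This is the dual form of the $\pi/2$ theorem [7].

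Let $\mathbf X=\mathbf G(y)-\mathbf G(x)$ and $f_T=\sum_{i\in T}\lambda_if_i$. Since $0\le D_{f_T}\le D_f$, the first fact gives $\|\mathbf Xe_T\|^2\le2LD_{f_T}(y,x)$. Hence, for every $T$,
$$\|\mathbf X(e_T-e_{[n]\setminus T})\|^2\le4LD_f(y,x).$$
The second fact now gives $v$ with $\mathbf X^\top\mathbf X\preceq\mathrm{Diag}(v)$ and $\sum_iv_i\le2\pi LD_f(y,x)$. The first fact also gives $\sum_i\|\mathbf X_{:i}\|^2/\ell_i\le2D_f(y,x)$. So $w_i=v_i/L+\|\mathbf X_{:i}\|^2/\ell_i$ is admissible, with sum at most $(2\pi+2)D_f(y,x)\le9D_f(y,x)$. ∎

### A.2 Proof of Lemma 2.5

(1) The Gram matrices $\mathbf Q=\mathbf X^\top\mathbf X$ with $N(\mathbf X)\le1$ form a compact convex set that contains a positive definite matrix. Each of them is the Gram matrix of some $\mathbf X\in\mathbb R^{n\times n}$.

The function $\mathbb E[(\theta_{U_t}-e)^\top\mathbf Q(\theta_{U_t}-e)]$ is linear in $\mathbf Q$ and convex in the finitely many vectors $\theta_U$ with $\mathbb P(U_t=U)>0$. Its maximum over $\mathbf Q$ is coercive, so the minimum in (4) is attained. By the minimax theorem we may exchange the minimum and the maximum. Minimizing separately over each $\theta_U$ then gives $\varphi_t(\mathbf X)$.

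(2) Let $w_i=\ell_i/\sum_{j\in T}\ell_j$ for $i\in T$, and $w_i=0$ otherwise. This vector is admissible for the one-row matrix $\mathbf X=\sqrt{\ell_T}\,w^\top$, because $\ell_Tw_i\le\ell_i$ and $(w^\top v)^2\le\sum_iw_iv_i^2$. Therefore
$$\sigma_t^2\ge\varphi_t(\mathbf X)=\ell_T(1-p(T))^t.$$
Taking $T=[n]$ and $t=0$, and using (8), gives $\sigma_0^2=L$. Taking $t=\lfloor1/(2p(T))\rfloor$ gives $(1-p(T))^t\ge1/2$ and $t+1\ge1/(2p(T))$, which proves the second claim.

(3) Let $U'$ be the union of $s$ further draws. Setting the columns in $U'$ to zero, we obtain
$$\varphi_{t+s}(\mathbf X)\le\mathbb E\,\varphi_t(\mathbf X(\mathbf I-\mathbf I_{U'})).$$
By part (1) and Lemma 2.2(2), $\sigma_{t+s}^2\le(1-p)^s\sigma_t^2$. In particular, $\Lambda$ is attained.

Let $t$ attain it. Then $\sigma_t>0$, and $\lfloor t/2\rfloor+1\ge(t+1)/2$ implies $\sigma_{\lfloor t/2\rfloor}\le2\sigma_t$. Consequently $\sigma_t^2\le4\exp(-pt/2)\sigma_t^2$. Thus $t\le(2\ln4)/p$, and $t+1\le4/p$. ∎

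### A.3 Proof of Lemma 3.3

For $s\ge0$, let $\theta^{(s)}$ be the optimal weights in (4), evaluated on the first $2^st$ draws. Pick $s\ge1$ with probability $2\cdot3^{-s}$, make $2^st$ draws, and return
$$\theta=\theta^{(0)}+\frac{3^s}2\big(\theta^{(s)}-\theta^{(s-1)}\big).$$
The cost is $2t\sum_{s\ge1}(2/3)^s=4t$.

Fix $\mathbf X$ and put $\zeta^2=\Lambda N(\mathbf X)/t^2$. Then $\mathbb E\|\mathbf X(\theta^{(s)}-e)\|^2\le4^{-s}\zeta^2$ for every fixed $s$. With $\mathbf X=\mathbf I$, this shows that the series for $\mathbb E\theta$ converges absolutely and telescopes to $\lim_s\mathbb E\theta^{(s)}=e$.

By Minkowski's inequality, $\mathbb E\|\mathbf X(\theta^{(s)}-\theta^{(s-1)})\|^2\le9\cdot4^{-s}\zeta^2$. Hence
$$\mathbb E\|\mathbf X(\theta-\theta^{(0)})\|^2\le\sum_{s\ge1}\frac{3^s}2\cdot9\cdot4^{-s}\zeta^2=13.5\,\zeta^2.$$
A second use of Minkowski's inequality gives $\mathbb E\|\mathbf X(\theta-e)\|^2\le(1+\sqrt{13.5})^2\zeta^2\le22\zeta^2$. ∎

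## B Upper Bound: Proofs of Theorems 3.2 and 3.1

### B.1 Lemmas

Fix an iteration and omit its index. All stored quantities are taken before step 4. Write
$$\mathcal E_j=\mathcal E(y_j,z_j),\qquad\mathcal E^+=\mathcal E(y^+,z^+),\qquad D_j=D_f(y_j,x),\qquad D^+=D_f(y^+,x).$$
Define the errors
$$\varepsilon_0=\delta_0-\nabla f(x)+\nabla f(y_1),\qquad\varepsilon_m=\delta_m-\nabla f(y_m),$$
$$\varepsilon_j=\delta_j-\nabla f(y_j)+\nabla f(y_{j+1})\qquad(1\le j<m).$$
They sum to $g-\nabla f(x)$. All iterates are square-integrable by induction, since the gradients and the proximal map are Lipschitz, and each $\theta$ is square-integrable and independent of the past.

**Lemma B.1.** Surely,
$$A\mathcal E^+\le\sum_ja_j\Big(\mathcal E_j-D_j-\frac\mu2\|z^+-z_j\|^2\Big)+AD^++\sum_j\langle\varepsilon_j,x^*-z^+\rangle.$$

*Proof.* Let $\bar f(u)=f(x)+\langle\nabla f(x),u-x\rangle$. Steps 1 and 3 give $Ay^+=z^++\sum_ja_jy_j$. Since $\bar f+\psi$ is convex,
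$$AP(y^+)\le\bar f(z^+)+\psi(z^+)+\sum_ja_j(P(y_j)-D_j)+AD^+. \tag{9}$$
The point $z^+$ minimizes the $\mu A$-strongly convex function
$$u\mapsto\langle g,u\rangle+\psi(u)+\frac\mu2\|u-x\|^2+\frac\mu2\sum_ja_j\|u-z_j\|^2.$$
Compare its values at $z^+$ and $x^*$, and drop the term $\frac\mu2\|z^+-x\|^2$. This gives
$$\begin{aligned}\bar f(z^+)+\psi(z^+)+\frac{\mu A}2\|z^+-x^*\|^2\le{}&\bar f(x^*)+\psi(x^*)+\frac\mu2\|x^*-x\|^2+\langle g-\nabla f(x),x^*-z^+\rangle\\&+\frac\mu2\sum_ja_j\big(\|z_j-x^*\|^2-\|z^+-z_j\|^2\big).\end{aligned}$$
By strong convexity of $f$, the first three terms on the right sum to at most $P^*$. Add (9) and subtract $AP^*$. ∎

**Lemma B.2.** In every iteration, $\mathbb E\langle\varepsilon_j,x^*-z_j\rangle=0$ for all $j$. Moreover,
$$\mathbb E\|\varepsilon_j\|^2\le18V_j\,\mathbb E[D_j+D_{j+1}]\quad(j<m),$$
$$\mathbb E\|\varepsilon_m\|^2\le V_m\mathbb E\Phi,\qquad\mathbb EN(\mathbf G(y_m)-\mathbf J)\le\tfrac16\mathbb E\Phi.$$

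*Proof.* For $j=0$, we have $\varepsilon_0=(\mathbf G(x)-\mathbf G(y_1))(\theta-e)$ with a fresh $\theta$. The claims follow from Lemma 2.2(3).

For $1\le j<m$, we show by induction on the iteration that
$$\mathbb E\langle\varepsilon_j,x^*-z_j\rangle=0,\qquad\mathbb E\|\varepsilon_j\|^2\le V_j\,\mathbb EN(\mathbf G(y_j)-\mathbf G(y_{j+1})). \tag{10}$$
Initially $\varepsilon_j=0$. For the induction step, condition on $R$, which is independent of everything before it.

- If $R<j$, none of $\delta_j,y_j,z_j,y_{j+1}$ changes.
- If $R>j$, the new error is zero.
- If $R=j$, the new error is $(\mathbf G(y^+)-\mathbf G(y_{j+1}))(\theta-e)$, where $\theta$ is independent of $(y^+,z^+,y_{j+1})$.

So (10) holds in each case. Lemma 2.2(1) and (3) give $N(\mathbf G(y_j)-\mathbf G(y_{j+1}))\le18(D_j+D_{j+1})$.

For $j=m$, a call of Refresh$(y)$ sets $\varepsilon_m=\mathbf X(\theta-e)$, where $\mathbf X=\mathbf G(y)-\mathbf J$ on entry and $N(\mathbf X)=\Phi$. It leaves $\mathbf G(y)-\mathbf J=\mathbf X(\mathbf I-\mathbf I_U)$. The pair $(\theta,U)$ is independent of $(\mathbf X,z_m)$, and $(1-p)^h\le\exp(-2)<1/6$. By Lemma 2.2(2), the three claims on level $m$ therefore hold after initialization and when $R=m$. When $R<m$, the quantities involved do not change. ∎

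**Lemma B.3.** The value $\Phi^+$ of $\Phi$ after the iteration satisfies
$$\mathbb E\Phi^+\le(1-\rho_m/2)\,\mathbb E\Phi+27\rho_m\mathbb E[D^++D_m].$$

*Proof.* We have $\mathbb E\Phi^+=(1-\rho_m)\mathbb E\Phi+\rho_m\mathbb EN(\mathbf G(y^+)-\mathbf J)$. Inserting $\mathbf G(x)$ and $\mathbf G(y_m)$ and using Lemma 2.2,
$$N(\mathbf G(y^+)-\mathbf J)\le27D^++27D_m+3N(\mathbf G(y_m)-\mathbf J).$$
Now apply the last inequality of Lemma B.2. ∎

### B.2 Proof of Theorem 3.2

By Young's inequality,
$$\langle\varepsilon_j,x^*-z^+\rangle\le\langle\varepsilon_j,x^*-z_j\rangle+\frac{\mu a_j}4\|z^+-z_j\|^2+\frac{\|\varepsilon_j\|^2}{\mu a_j}.$$
Smoothness of $f$, the bound $A\ge a_0$ and (5) give
$$2AD^+\le\frac LA\|z^+-z_0\|^2\le\frac{\mu a_0}4\|z^+-z_0\|^2.$$
Condition (5) also gives $V_j/(\mu a_j)\le a_{j+1}/128$. Substituting these bounds and Lemma B.2 into Lemma B.1,
$$A\,\mathbb E\mathcal E^+\le\mathbb E\Big[\sum_ja_j(\mathcal E_j-D_j)-AD^++\frac{18}{128}\sum_{j<m}a_{j+1}(D_j+D_{j+1})+\frac{a_m}{128}\Phi\Big].$$

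Add $a_m/(32\rho_m)$ times the inequality of Lemma B.3. For $j<m$, the coefficient of $D_j$ is then at most $(\frac{36}{128}-1)a_j$. The coefficient of $D_m$ is $(\frac{18+108}{128}-1)a_m$, and that of $D^+$ is $\frac{108}{128}a_m-A$. All are negative, so
$$A\,\mathbb E\mathcal E^++\frac{a_m}{32\rho_m}\mathbb E\Phi^+\le\sum_ja_j\mathbb E\mathcal E_j+\Big(1-\frac{\rho_m}4\Big)\frac{a_m}{32\rho_m}\mathbb E\Phi. \tag{11}$$

Let $\hat a_j=a_j/(\rho_j-r)$. Since $1/r-1/\rho_j\ge\sum_ia_i/\rho_i$,
$$\sum_j\rho_j\hat a_j=\sum_ja_j+\sum_j\frac{a_j/\rho_j}{1/r-1/\rho_j}\le A.$$
By step 4, $\mathbb E\mathcal E_j^{k+1}=(1-\rho_j)\mathbb E\mathcal E_j+\rho_j\mathbb E\mathcal E^+$. Using $\mathcal E^+\ge0$, inequality (11) and $r\le\rho_m/4$, we obtain
$$\mathbb E\Psi^{k+1}\le\sum_j\big((1-\rho_j)\hat a_j+a_j\big)\mathbb E\mathcal E_j+(1-r)\frac{a_m}{32\rho_m}\mathbb E\Phi=(1-r)\mathbb E\Psi^k.$$

By convexity, $P(\hat y^k)-P^*\le\Psi^k/\sum_j\hat a_j$. Since $\mathcal E(x^0,x^0)\le2(P(x^0)-P^*)$ and $\sum_j\hat a_j\ge a_m/\rho_m$, we have $\Psi^0/\sum_j\hat a_j\le2\Delta_0$.

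Finally, an iteration calls $\Theta_j$ with probability at most $\rho_j$, and Refresh with probability $\rho_m$. The initialization costs at most $c_m+h\le\bar c/\rho_m\le\bar c/r$. ∎

### B.3 Proof of Theorem 3.1

Use the parameters (6), with $c_j=4\cdot2^j$ and $V_j=22\Lambda4^{-j}$. Condition (5) holds because $\Lambda\ge L$ and $76^2/2\ge128\cdot22$.

Since $K\ge1$, the minimality of $m$ gives $2^m\le2mK$ and $m\le\log_2(2/p)$. As $h\le3/p$,
$$\frac1r=4\cdot2^m+76(m+1)K\le160\,mK,\qquad\bar c\le8m+\frac3{p\,2^m}.$$
The definition of $m$ implies $mK/(p2^m)\le\max\{mK,1/p\}$. Therefore $\bar c/r=O(1/p+m^2K)$.

Run $\lceil r^{-1}\ln(4/\epsilon)\rceil$ iterations. By Theorem 3.2, the expected error is at most $\epsilon\Delta_0/2$, and the expected number of draws is as claimed.

The number of draws depends only on the values of $R$ and on the coins of the BCRVs. Toss these in advance, and repeat until the number of draws is at most twice its mean. By Markov's inequality this event has probability at least $1/2$. Conditioning on it thus at most doubles the expectation of the nonnegative error. ∎

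## C Proofs of Theorem 3.4 and Corollary 3.5

### C.1 Proof of Theorem 3.4

The lower bound is Lemma 2.5(2), applied to singletons and to clusters, for which $p(C)\le\omega_C$.

For the upper bound we use two elementary facts. First, a covariance matrix $\Sigma$ with nonpositive off-diagonal entries satisfies
$$v^\top\Sigma v\le v^\top\Sigma v+|v|^\top\Sigma|v|\le2\sum_i\Sigma_{ii}v_i^2.$$
So, for pairwise nonpositively correlated variables $\chi_i$ and any vectors $v_i$,
$$\mathbb E\Big\|\sum_i(\chi_i-\mathbb E\chi_i)v_i\Big\|^2\le2\sum_i\mathrm{Var}(\chi_i)\|v_i\|^2. \tag{12}$$
Second, consider an event of probability $1-(1-\alpha)^\nu$. Its indicator, divided by this probability, has variance at most $1/(\exp(\alpha\nu)-1)\le(\alpha\nu)^{-2}$.

Let $Q_C=1-(1-\omega_C)^t$ and $\chi_C=1_{\nu_C\ge1}/Q_C$. Given the sequence of picked clusters, $\theta^i$ has mean $\chi_C$ for $i\in C$. Hence $\mathbb E\theta=e$. Let $w$ be admissible for $\mathbf X$, with sum $N(\mathbf X)$. We split the variance of $\mathbf X\theta$ according to this conditioning.

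*Between clusters.* The $\chi_C$ are pairwise nonpositively correlated, because $1-\omega_C-\omega_{C'}\le(1-\omega_C)(1-\omega_{C'})$. By (12) and (8), the conditional mean has variance at most
$$2\sum_C\frac{\|\mathbf Xe_C\|^2}{(t\omega_C)^2}\le\frac{2\mathcal M}{t^2}N(\mathbf X).$$

*Within clusters.* Conditionally, weights in different clusters are independent. Weights in the same cluster are nonpositively correlated, because $\mathbb P(i,j\notin S_C)\le(1-r_i)(1-r_j)$. The conditional variance of $\theta^i$ is zero if $\nu_C=0$, and at most $(Q_Cr_i\nu_C)^{-2}$ otherwise.

For the binomial variable $\nu_C$,
$$\mathbb E\big[1_{\nu_C\ge1}\nu_C^{-2}\big]\le\min\Big\{1,\ \mathbb E\frac6{(\nu_C+1)(\nu_C+2)}\Big\}\le\min\Big\{1,\frac6{(t\omega_C)^2}\Big\}.$$
Also $Q_C\ge(1-\exp(-1))\min\{1,t\omega_C\}$. Since $p_i=\omega_Cr_i$, the mean conditional variance of $\theta^i$ is at most $16/(tp_i)^2$. By (12), this part contributes at most $32\mathcal MN(\mathbf X)/t^2$.

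So (7) has variance $34\mathcal M/t^2$. As $\theta$ is supported on $U_t$, we have $\varphi_t(\mathbf X)\le\mathbb E\|\mathbf X(\theta-e)\|^2$. Lemma 2.5(1) then gives $(t+1)^2\sigma_t^2\le136\mathcal M$ for $t\ge1$. For $t=0$,
$$\sigma_0^2=L\le\sum_C\ell_C\le\mathcal M\sum_C\omega_C^2\le\mathcal M.\qquad∎$$

### C.2 Proof of Corollary 3.5

Let $\Theta_0$ be the given BCRV and let $\Theta_1$ be the average of $h$ independent copies of it. Then $c_1=h$ and $V_1=V/h$. Take
$$\rho_1=1/h,\qquad a_0^2=\max\{4L,128hV\}/\mu,\qquad a_1=a_0/h.$$
Condition (5) holds, $\bar c=3$, and $1/r=4h+2a_0$. Theorem 3.2 gives the stated complexity.

By Cauchy–Schwarz, $\mathbb E\|\mathbf X\theta\|^2\le\sum_i\beta_i\|\mathbf X_{:i}\|^2\le\mathcal BN(\mathbf X)$. This bounds both the variance and $\|\mathbf Xe\|^2$. So $V=\mathcal B$ is valid, and $L=\sigma_0^2\le\mathcal B$. Averaging $t$ copies and using Lemma 2.5(1) gives $\sigma_t^2\le\mathcal B/t$. If $t\ge1$ attains $\Lambda$, then $\Lambda\le2(t+1)\mathcal B\le8\mathcal B/p$ by Lemma 2.5(3). Otherwise $\Lambda=L\le\mathcal B$. ∎

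## D Lower Bound: Proof of Theorem 4.1

### D.1 Lemmas

Throughout this subsection, $b_1,\dots,b_n,u\in\mathbb R^n$ satisfy
$$\|b_i\|^2\le\frac{\ell_i}{16},\qquad\mathbf M:=\sum_ib_ib_i^\top\preceq\frac L{16}\mathbf I,\qquad\|u\|=1,\qquad\mathbf Mu\ne0. \tag{13}$$
Choose $\gamma\in[\mu,3L/4]$ with
$$\gamma^2u^\top(\mathbf M+\gamma\mathbf I)^{-1}u=\mu. \tag{14}$$
It exists because the left side is continuous, at most $\mu$ at $\gamma=\mu$, and at least $9L/13>\mu$ at $\gamma=3L/4$.

Put $y=(\mathbf M+\gamma\mathbf I)^{-1}\mathbf Mu$ and $\bar y=y/\|y\|$. Then $0<\|y\|<1$ and $u-y=\gamma(\mathbf M+\gamma\mathbf I)^{-1}u$. Consequently,
$$\mathbf M(y-u)=-\gamma y,\qquad\langle u,y\rangle=1-\frac\mu\gamma,\qquad\|u-y\|^2\le\frac\mu\gamma. \tag{15}$$
Let $W_s=\mathrm{span}\{b_i:i\in U_s\}$. Let $\xi_1,\xi_2,\dots$ be independent positive integer variables with
$$\mathbb P(\xi_j>s)=\mathbb E\,\mathrm{dist}^2(\bar y,W_s),\qquad s\ge0.$$

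Fix an integer $a\ge1$ and let $\mathcal Z=\bigoplus_{j=0}^{2a-1}(\mathbb R^n)^{\otimes j}$, whose zeroth block is $\mathbb R$. For $z=(z_0,\dots,z_{2a-1})\in\mathcal Z$, define symmetric operators $\mathbf H_i$ by
$$\langle z,\mathbf H_iz\rangle=\sum_{j=1}^{2a-1}\big\|(\mathbf I\otimes b_i^\top)(z_j-z_{j-1}\otimes u)\big\|^2+\frac{\ell_i}{\bar L}\Big(\mu\sum_{j=0}^{2a-2}\|z_j\|^2+\gamma\|z_{2a-1}\|^2\Big).$$
Here $\mathbf I\otimes b_i^\top$ contracts the last tensor factor with $b_i$. Put
$$\mathbf H=\sum_i\mathbf H_i,\qquad z^\circ=(1,0,\dots,0),\qquad z^*=(1,y,y^{\otimes2},\dots,y^{\otimes(2a-1)}).$$

**Lemma D.1.** We have $0\preceq\mathbf H_i\preceq\ell_i\mathbf I$, $\ \mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$ and $\mathbf Hz^*=\gamma z^\circ$.

*Proof.* The map $z\mapsto(z_j-z_{j-1}\otimes u)_j$ has norm at most $2$. The operator bounds thus follow from (13) and $\mu\le\gamma\le3L/4\le3\bar L/4$.

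By (15), $(\mathbf I\otimes\mathbf M)(z_j^*-z_{j-1}^*\otimes u)=-\gamma y^{\otimes j}$. For $0<j<2a-1$, block $j$ of $\mathbf Hz^*$ is therefore $(-\gamma+\gamma\langle u,y\rangle+\mu)y^{\otimes j}=0$. The last block is $(-\gamma+\gamma)y^{\otimes(2a-1)}=0$. Block $0$ is $\gamma\langle u,y\rangle+\mu=\gamma$. ∎

We next describe the directions that $s$ draws can reach. Let $\mathcal W_0^s=\mathbb R$ and
$$\mathcal W_j^s=\mathrm{span}\big\{b_{i_1}\otimes\dots\otimes b_{i_j}:\ i_l\in S_{s_l},\ 1\le s_1<\dots<s_j\le s\big\},\qquad\mathcal W^s=\bigoplus_{j=0}^{2a-1}\mathcal W_j^s.$$

**Lemma D.2.** If $i\in S_s$, then $\mathbf H_i\mathcal W^{s-1}\subseteq\mathcal W^s$.

*Proof.* Let $z\in\mathcal W^{s-1}$. Contracting the last factor of a generator leaves a multiple of a shorter generator. Hence
$$\zeta_j:=(\mathbf I\otimes b_i^\top)z_j-\langle b_i,u\rangle z_{j-1}\in\mathcal W_{j-1}^{s-1}.$$
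Block $j$ of $\mathbf H_iz$ is a linear combination of $\zeta_j\otimes b_i$, $\zeta_{j+1}$ and $z_j$, omitting terms whose index is out of range. Each of these lies in $\mathcal W_j^s$. ∎

**Lemma D.3.** We have
$$\mathbb E\,\mathrm{dist}^2(z^*,\mathcal W^k)\ge\tfrac12\|y\|^{2a}\,\mathbb P(\xi_1+\dots+\xi_a>k)\,\|z^*\|^2.$$

*Proof.* Write $\Pi_W$ for the orthogonal projection onto $W$, and let $F_j(k)=\mathbb E\|\Pi_{\mathcal W_j^k}\bar y^{\otimes j}\|^2$. We show by induction on $j$ that, for all $k\ge0$,
$$F_j(k)\le\mathbb P(\xi_1+\dots+\xi_j\le k). \tag{16}$$
For $j=0$, both sides equal $1$.

For $j\ge1$, let $Y_s=W_s\cap W_{s-1}^\perp$. Let $\mathcal T_s$ be defined like $\mathcal W_{j-1}^{k-s}$, but from the draws $S_{s+1},\dots,S_k$. The spaces $Y_s$ are mutually orthogonal, and $\mathcal T_s$ decreases with $s$. A generator of $\mathcal W_j^k$ with $s_1=s$ lies in $W_s\otimes\mathcal T_s\subseteq\bigoplus_{s'\le s}Y_{s'}\otimes\mathcal T_{s'}$. Therefore
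$$\mathcal W_j^k\subseteq\bigoplus_{s=1}^kY_s\otimes\mathcal T_s,$$
and this sum is orthogonal.

The spaces $Y_s$ and $\mathcal T_s$ depend on disjoint sets of draws, and $\mathbb E\|\Pi_{Y_s}\bar y\|^2=\mathbb P(\xi_1=s)$. So
$$F_j(k)\le\sum_{s=1}^k\mathbb P(\xi_1=s)\,F_{j-1}(k-s),$$
which proves (16).

Keeping only the blocks $j\ge a$, we obtain
$$\mathbb E\,\mathrm{dist}^2(z^*,\mathcal W^k)\ge\mathbb P(\xi_1+\dots+\xi_a>k)\sum_{j=a}^{2a-1}\|y\|^{2j}.$$
The last sum equals $\|z^*\|^2\|y\|^{2a}/(1+\|y\|^{2a})$, and $\|y\|<1$. ∎

**Lemma D.4.** For every method with $k$ draws, there is a quadratic instance with constants $(\ell,L,\mu)$ and $x^*\neq0$ on which
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac14\|y\|^{2a}\,\mathbb P(\xi_1+\dots+\xi_a>k)\,\|x^*\|^2.$$

*Proof.* Let the method use at most $q$ points. Put $d_0=\dim\mathcal Z$, $d_1=2d_0(q+1)$ and $d=d_0d_1$. Fix a unit vector $v\in\mathbb R^{d_1}$. Let $\mathbf O:\mathbb R^d\to\mathcal Z\otimes\mathbb R^{d_1}$ be a Haar-distributed linear isometry, and set
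$$\lambda_if_i(x)=\frac12\langle\mathbf Ox,(\mathbf H_i\otimes\mathbf I)\mathbf Ox\rangle-\frac{\gamma\ell_i}{\bar L}\langle z^\circ\otimes v,\mathbf Ox\rangle.$$
By Lemma D.1, this instance has the required constants, and $\mathbf Ox^*=z^*\otimes v$.

Fix the draws and the coins of the method. We reveal $\mathbf O$ gradually, on a growing subspace $E\subseteq\mathbb R^d$. By invariance of the Haar measure, given everything revealed, $\mathbf O$ restricts to a Haar-distributed isometry from $E^\perp$ onto $(\mathbf OE)^\perp$.

Suppose that $x\notin E$ is determined by what has been revealed. We may then reveal $\mathbf Ox$ as follows. Take a fresh standard Gaussian vector $\Gamma\in\mathcal Z\otimes\mathbb R^{d_1}$, and map the normalized projection of $x$ onto $E^\perp$ to the normalized projection of $\Gamma$ onto $(\mathbf OE)^\perp$. This enlarges $\mathbf OE$ by the span of $\Gamma$. The preimage of a given vector is revealed symmetrically, with separate randomness. This enlarges $\mathbf OE$ by the span of that vector.

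First reveal the preimage of $z^\circ\otimes v$, which determines $\mathbf G(0)$. At draw $s$, reveal the images of the chosen points $x$. Then reveal the preimages of the vectors $(\mathbf H_i\otimes\mathbf I)\mathbf Ox$ for $i\in S_s$, which determine the answers. At the end, reveal $\mathbf O\hat x$.

The images use at most $q+1$ Gaussian vectors, and we generate exactly $q+1$ in advance. View them as $d_0\times d_1$ matrices, and let $\mathcal R\subseteq\mathbb R^{d_1}$ be the span of all their rows. Each of them lies in $\mathcal Z\otimes\mathcal R$, and this space is invariant under every $\mathbf H_i\otimes\mathbf I$. By Lemma D.2 and induction, after draw $s$,
$$\mathbf OE\subseteq\mathcal W^s\otimes\mathbb R^{d_1}+\mathcal Z\otimes\mathcal R.$$
For $s=k$, this space also contains $\mathbf O\hat x$. Its orthogonal complement is $(\mathcal W^k)^\perp\otimes\mathcal R^\perp$, so
$$\|\hat x-x^*\|^2\ge\mathrm{dist}^2(z^*,\mathcal W^k)\,\mathrm{dist}^2(v,\mathcal R).$$

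The space $\mathcal R$ is uniformly distributed among the subspaces of dimension $d_1/2$. Hence $\mathbb E\,\mathrm{dist}^2(v,\mathcal R)=1/2$. Now average over the draws and the coins, and apply Lemma D.3. The claimed bound holds on average over $\mathbf O$, and so it holds for some fixed $\mathbf O$. ∎

### D.2 Proof of Theorem 4.1

Recall that $K=\sqrt{\Lambda/\mu}$. We apply Lemma D.4 with suitable $b_i$, $u$ and $a$, and bound the ratio $\mathbb E\|\hat x-x^*\|^2/\|x^*\|^2$ from below.

**Case 1: $K\le728/p$.** Let $u$ be any unit vector.

If $p\le1/2$, take $i$ with $p_i=p$. Set $b_i=\frac14\sqrt{\ell_i}\,u$, all other $b_j=0$, and $a=1$. Then
$$\|y\|=\frac{\ell_i}{\ell_i+16\gamma}\ge\frac{\ell_i}{13L},\qquad\mathbb P(\xi_1>k)=(1-p)^k\ge\exp(-2pk).$$

If $p>1/2$, set $b_i=\frac14\sqrt{\ell_iL/\bar L}\,u$ for all $i$, and $a=k+1$. Then $\|y\|\ge1/13$, and $\xi_1+\dots+\xi_a>k$ surely.

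In both cases the ratio is at least $c_*\exp(-11pk)$. Since $1/p+K\le729/p$ and $11\cdot729<10^4$, the claim follows.

**Case 2: $K>728/p$.** Let $t$ attain $\Lambda$, so that $K=(t+1)\sigma_t/\sqrt\mu$. By Lemma 2.5(3), $\sigma_t>182\sqrt\mu$. Thus
$$\eta:=\sqrt{32\mu}/\sigma_t\le1/32.$$

*Choice of the vectors.* Let $\mathbf X$ attain the maximum in Lemma 2.5(1), with an admissible $w$ satisfying $\sum_iw_i\le1$. Put $s=\lceil t/2\rceil$. Obtain $\mathbf X'$ by projecting the columns of $\mathbf X$ onto the orthogonal complement of $\mathrm{span}\{\mathbf X_{:i}:i\in U_{\lfloor t/2\rfloor}\}$. The vector $w$ remains admissible for $\mathbf X'$.

Taking expectations over these first $\lfloor t/2\rfloor$ draws, and using Lemma 2.5(1) and (3),
$$\mathbb E\varphi_s(\mathbf X')=\varphi_t(\mathbf X)=\sigma_t^2,\qquad\mathbb E\|\mathbf X'e\|^2=\varphi_{\lfloor t/2\rfloor}(\mathbf X)\le4\sigma_t^2.$$
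We may therefore fix a realization of $\mathbf X'$ with $\varphi_s(\mathbf X')-\frac18\|\mathbf X'e\|^2\ge\frac12\sigma_t^2$. Since $\varphi_s(\mathbf X')\le\|\mathbf X'e\|^2$, it satisfies
$$\|\mathbf X'e\|^2\ge\tfrac12\sigma_t^2,\qquad\varphi_s(\mathbf X')\ge\tfrac18\|\mathbf X'e\|^2. \tag{17}$$
Set $u=\mathbf X'e/\|\mathbf X'e\|$ and $b_i=\mathbf X'_{:i}/(4\sqrt{w_i})$, with $b_i=0$ if $w_i=0$. Admissibility gives the first two conditions in (13). The last one holds because $u$ is a nonzero vector in the span of the $b_i$.

*The solution decays slowly along the chain.* With $\mathbf B=[b_1,\dots,b_n]$, we have $u=\mathbf B\alpha$, where $\alpha_i=4\sqrt{w_i}/\|\mathbf X'e\|$. By (17), $\|\alpha\|^2\le32/\sigma_t^2$. Since $\mathbf B^\top(\mathbf B\mathbf B^\top+\gamma\mathbf I)^{-1}\mathbf B\preceq\mathbf I$, equation (14) gives $\mu\le\gamma^2\|\alpha\|^2$. So $\mu/\gamma\le\eta$, and (15) yields
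$$\|y\|\ge1-\eta,\qquad\|u-y\|^2\le1/32.$$

*Each link takes many draws.* By (17), $\mathbb E\,\mathrm{dist}^2(u,W_s)\ge1/8$. Minkowski's inequality and $\|y\|\le1$ give
$$\mathbb P(\xi_1>s)\ge\mathbb E\,\mathrm{dist}^2(y,W_s)\ge\big(8^{-1/2}-32^{-1/2}\big)^2=\tfrac1{32}.$$
Let $\nu=\lfloor2k/(t+1)\rfloor+1$ and $a=32\nu$. If the mean of a binomial variable is an integer, it is also a median [13]. Hence, with probability at least $1/2$, at least $\nu$ of the variables $\xi_1,\dots,\xi_a$ are at least $s+1\ge(t+1)/2$. On this event their sum exceeds $k$.

*Conclusion.* We have $-\ln(1-\eta)\le\frac{32}{31}\eta$ and $\eta/(t+1)=\sqrt{32}/K$. By Lemma D.4, the ratio is at least
$$\frac18(1-\eta)^{64\nu}\ge\frac18\exp\Big(-\frac{67}{32}-\frac{134\,\eta k}{t+1}\Big)\ge\frac1{70}\exp\Big(-\frac{760\,k}K\Big).$$
Since $1/p+K\le2K$ and $c_*\le1/70$, the theorem follows. ∎
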